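# Efficient Inference for High-dimensional Mixed Graphical Models with Ordinal Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study inference on one entry of the latent precision matrix $\Omega$ in the latent mixed Gaussian copula model, where $d$ ordinal and continuous variables with unknown margins are observed $n$ times. Let $s$ be the column sparsity of $\Omega$ and $M=1+\|\Omega\|_1$. Feng and Ning (2019) proved that a rank-based test statistic is asymptotically normal if $M^2s\log d=o(\sqrt n)$. We construct a test that needs only $s\log d=o(\sqrt n)$ and never has a larger asymptotic variance. If $M=n^{o(1)}$, it attains the semiparametric information bound of the full $d$-dimensional model, and hence the local power envelope. The gain in efficiency can be arbitrarily large. The main tool is a locality property: the efficient influence function is approximately a function of a number of coordinates that is polynomial in $M$ and free of $d$ and $s$.

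## 1 Introduction

Inference on a single edge of a sparse Gaussian graphical model is well understood. Ren et al. (2015) gave an asymptotically efficient estimator under $s\log d=o(\sqrt n)$. They also showed that the root-$n$ rate is lost beyond this order of sparsity when $d\ge s^\nu$ for some $\nu>2$.

Much less is known when some variables are ordinal. The latent Gaussian copula model of Fan et al. (2017), extended by Feng and Ning (2019), treats them as thresholded Gaussian variables. The likelihood is then a high-dimensional integral, so Feng and Ning base their test on pairwise Kendall correlations. Their Theorem 2 gives its null distribution. It leaves open how much power the pairwise reduction loses, and whether the loss can be avoided when $d\gg n$. The difficulty is that thresholding destroys the Markov property. Even for a sparse graph, the efficient influence function may depend on all $d$ variables and on all the parameters.

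This paper makes three contributions. (1) We prove that the efficient influence function is approximately local in the latent graph. No weak-dependence condition is needed beyond a bounded spectrum. (2) We correct the rank-based estimator by one likelihood step on a data-driven neighborhood of the edge. The result is asymptotically normal for every $M$, and efficient when $M=n^{o(1)}$. (3) We prove a matching bound on the power of all tests, and show that the earlier test can have arbitrarily small relative efficiency.

The high-dimensional work closest to ours is pairwise. Göbler et al. (2024) and Lee and Gu (2026) obtain estimation and recovery guarantees from polychoric correlations. For continuous data, bounds on $\|\Omega\|_1$ are avoided by Barber and Kolar (2018) in inference and by Zhao (2026) in estimation. In fixed dimension, Klaassen and Wellner (1997) and Segers et al. (2014) establish efficiency for continuous margins, and Hothorn (2024) develops full likelihoods for mixed margins. We know of no earlier efficient procedure for this model with ordinal data and $d\gg n$.

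Our description of the scores follows the fixed-dimensional theory, and the likelihood step is Le Cam's one-step method. The locality argument combines the covariance formula of Helffer and Sjöstrand (1994) with polynomial approximation of inverses, as in Demko et al. (1984). Related decay estimates for log-concave fields appear in Menz (2014) and Gottwald et al. (2025).

Section 2 describes the model and its information bound, Section 3 the method, and Section 4 the results. Section 5 gives an example. All proofs are in the supplementary material that follows the references.

## 2 Background

### 2.1 Notation

For vectors, $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ are the Euclidean, $\ell_1$ and maximum norms. For matrices, $\|\cdot\|_1$ is the largest absolute column sum, and $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$, $\|\cdot\|_{\max}$ and $\langle\cdot,\cdot\rangle$ have their usual meanings. For random variables, $\|\cdot\|$ and $\|\cdot\|_4$ are the $L^2$ and $L^4$ norms. We write $\varphi,\Phi$ for the standard normal density and distribution function, $z_\alpha=\Phi^{-1}(1-\alpha)$, $\mathbb P_n$ for the sample mean, and $\Lambda=\log(dn)$.

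### 2.2 Latent Gaussian copula model

**Definition 1** (Feng and Ning, 2019). Let $Z\sim N_d(0,\Sigma)$, where $\Sigma$ is a correlation matrix. Each observed $X_j$ is either continuous, with $Z_j=f_j(X_j)$ for an unknown strictly increasing $f_j$, or ordinal, with
$$X_j=\sum_{p=1}^{L_j}1(Z_j>\Delta_j^{(p)})$$
for unknown increasing cutoffs $\Delta_j^{(p)}$.

Put $\Omega=\Sigma^{-1}$ and $M=1+\|\Omega\|_1\ge2$. For given $a\ne b$, the target is $\theta=\Omega_{ab}$. We write $u=\Omega e_a$ and $v=\Omega e_b$.

### 2.3 Information bound

A *direction* is $t=(A,\ell_1,\dots,\ell_d)$, where $A$ is symmetric with zero diagonal and each $\ell_j(Z_j)$ is centered and square integrable. Put $\|t\|^2=\|A\|_F^2+\sum_j\|\ell_j\|^2$ and $\zeta_j(z)=\varphi(z)^{-1}\int_z^\infty\ell_j\varphi$.

Let $\Sigma_x$ be a smooth curve of correlation matrices through $\Sigma$ with derivative $A$. For bounded $\ell_j$ and small $x$, give $Z$ the density
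$$p_x(z)=\varphi_{\Sigma_x}\big(z-x\zeta(z)\big)\prod_j\{1-x\zeta_j'(z_j)\},\tag{1}$$
where $\zeta$ acts coordinatewise and $\varphi_{\Sigma_x}$ is the $N(0,\Sigma_x)$ density. Then $X$ follows Definition 1 with correlation matrix $\Sigma_x$ and new margins. A cutoff $\Delta$ becomes $\Delta-x\zeta_j(\Delta)$. At $x=0$, the score of (1) and the derivative of $\theta$ are
$$g_t=\tfrac12\{Z^T\Omega A\Omega Z-\operatorname{tr}(\Omega A)\}+\sum_j\{\zeta_j(Z_j)(\Omega Z)_j-\zeta_j'(Z_j)\},\qquad \dot\theta(t)=-u^TAv.$$

Let $\mathbb T$ be the Hilbert space of directions in which each $\ell_j$ is a function of $X_j$. It covers all perturbations of the correlations, cutoffs and transformations. The observed score is $\mathsf Bt=E[g_t\mid X]$, and the semiparametric variance bound is
$$V^*=\sup_{0\ne t\in\mathbb T}\dot\theta(t)^2/\|\mathsf Bt\|^2 .$$
A centered $\psi(X)$ is a *gradient* if $E[\psi g_t]=\dot\theta(t)$ for all $t\in\mathbb T$. The efficient influence function $\psi^*$ is the gradient in the closed range of $\mathsf B$. Every gradient satisfies
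$$\|\psi\|^2=V^*+\|\psi-\psi^*\|^2.\tag{2}$$

## 3 Methodology

Set aside a pilot sample of size $n_0=\lceil n/\log n\rceil$. Since $n_0=o(n)$, we keep writing $n$ and $\mathbb P_n$ for the remaining main sample.

### 3.1 Estimating the latent correlation matrix

**Rank-based estimator.** We start from the simple average ensemble of Feng and Ning. The *views* of an ordinal $X_j$ are $X_j^{(p)}=1(X_j\ge p)$ for $1\le p\le L_j$. A continuous variable is its own only view. For a pair of views let
$$\mathsf k(X,X')=\operatorname{sign}\{(X_j^{(p)}-X_j'^{(p)})(X_k^{(q)}-X_k'^{(q)})\},$$
where $X'$ is an independent copy of $X$. With $\rho=\Sigma_{jk}$, the mean $\tau=E\mathsf k$ equals
$$2\{\Phi_2(\Delta,\Delta';\rho)-\Phi(\Delta)\Phi(\Delta')\},\qquad 4\Phi_2(\Delta,0;\rho/\sqrt2)-2\Phi(\Delta),\qquad \tfrac2\pi\arcsin\rho$$
for two, one and no binary views (Fan et al., 2017). Here $\Phi_2$ is the standard bivariate normal distribution function.

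Hence $\rho=G(w)$ for a known function $G$, where $w$ lists $\tau$ and the means of the binary views. Set $G=0$ where no solution exists. Let $\hat w$ consist of the sample Kendall's tau and the sample means. Define $\hat R_{jk}$ as the average of $G(\hat w)$ over pairs of views, and put $\hat R_{jj}=1$.

Let $\xi$ list $2\{E[\mathsf k\mid X]-\tau\}$ and the centered binary views. The influence function $\psi_{jk}$ of $\hat R_{jk}$ is the average of $\nabla G(w)^T\xi$ over pairs of views. Put $\Psi=(\psi_{jk})$, with zero diagonal. Let $\hat\Psi$ be its plug-in version, in which sample means replace expectations.

We estimate the columns of $\Omega$ by CLIME (Cai et al., 2011):
$$\hat\beta_k\in\operatorname{argmin}\{|\beta|_1:\ |\hat R\beta-e_k|_\infty\le\lambda\},\qquad\lambda=C_0\sqrt{\Lambda/n}.$$
Put $\hat u=\hat\beta_a$ and $\hat v=\hat\beta_b$. Let $\tilde\beta_k$ be the same estimator on the pilot, with $n_0$ in the denominator of $\lambda$.

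**Local likelihood correction.** Let $m=\lceil n^{1/40}\rceil$.

1. For each $1\le r\le\sqrt{\log n}$, draw an arrow $k\to j$ if $|\tilde\beta_{kj}|>m^{-1/(4r)}$. Collect the nodes reached from $\{a,b\}$ in at most $r$ steps. Let $S$ be the union of these sets over $r$.

2. For $j\in S$, scan the distinct pilot values of $X_j$ upwards. Close the current bin at the first value, its *closing value*, at which its pilot frequency reaches $1/m$. Extend the first and last closed bins to $-\infty$ and $+\infty$. Let $Y_j$ be the bin containing $X_j$.

3. Given the pilot, $Y=(Y_j)_{j\in S}$ follows an ordinal probit model. Its parameter $\vartheta$ lists the correlations in $\Sigma_{SS}$ and the latent bin boundaries. Let $l_\vartheta$ be its log-likelihood. On the main sample, form $\tilde\vartheta$ from $\hat R_{SS}$ and the normal quantiles of the cumulative bin frequencies. Compute
$$\check\vartheta=\tilde\vartheta+\hat{\mathcal I}^{-1}\mathbb P_n\dot l_{\tilde\vartheta},\qquad\hat{\mathcal I}=\mathbb P_n\dot l_{\tilde\vartheta}\dot l_{\tilde\vartheta}^T.$$

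Let $\check R$ be $\hat R$ with its $S\times S$ block replaced by the correlations in $\check\vartheta$. Let $\check\Psi$ be $\hat\Psi$ with that block replaced by the correlation part of $\hat{\mathcal I}^{-1}\dot l_{\tilde\vartheta}(Y)$. If $|S|>m$ or a step is undefined, make no replacement. Thus only integrals of dimension at most $m$ occur.

### 3.2 Testing the latent graph structure

Define two debiased estimators and their estimated influence functions:
$$\hat\theta_0=\hat u_b+\hat v_a-\hat u^T\hat R\hat v,\qquad\hat\psi_0=-\hat u^T\hat\Psi\hat v,$$
$$\hat\theta_1=\hat u_b+\hat v_a-\hat u^T\check R\hat v,\qquad\hat\psi_1=-\hat u^T\check\Psi\hat v.$$
Let $\hat\gamma\in[0,1]$ minimize $\mathbb P_n\{(1-\gamma)\hat\psi_0+\gamma\hat\psi_1\}^2$, and let $\hat V$ be the minimum. Our estimator and our test statistic for $H_0:\theta=0$ are
$$\hat\theta=(1-\hat\gamma)\hat\theta_0+\hat\gamma\hat\theta_1,\qquad T=\sqrt n\,\hat\theta/\hat V^{1/2}.$$

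Put $\psi_0=-u^T\Psi v$ and $V_0=\|\psi_0\|^2$. At the true parameter, the pseudo-score of Feng and Ning equals $u^T(\hat R-\Sigma)v/\Omega_{aa}$. Up to sign, their statistic therefore has the same leading term as $\sqrt n\,\hat\theta_0/V_0^{1/2}$. So $V_0$ is the variance of their procedure on the scale of $\theta$.

## 4 Theoretical properties

All parameters may change with $n$. We assume the following, and take $C_0$ to be a sufficiently large constant.

**Assumption 1.** The eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$ for a constant $\kappa>1$.

**Assumption 2.** $|\Delta_j^{(p)}|\le\Delta_0$ for a constant $\Delta_0$, and $1\le L_j\le n$.

**Assumption 3.** Each column of $\Omega$ has at most $s$ nonzero entries, and $s\log d=o(\sqrt n)$.

The bounds on the spectrum and the cutoffs are those of Feng and Ning. Assumption 3 drops their factor $M^2$, and their lower bound on the variance is not needed. Constants $c,C$ depend only on $\kappa$ and $\Delta_0$.

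For $r\ge1$, let $N_r$ be the set of nodes within distance $r$ of $\{a,b\}$ in the graph with edges $\{(j,k):|\Omega_{jk}|>M^{-r}\}$. A row of $\Omega$ has at most $M^{r+1}$ such entries, so
$$|N_r|\le2M^{r(r+1)}.$$
The restriction $t_J$ of a direction keeps $A_{JJ}$ and $(\ell_j)_{j\in J}$ and sets the rest to zero.

**Proposition 1** (Locality). *Under Assumptions 1 and 2, $c\le V^*\le V_0\le C$, and $\psi^*=\mathsf Bt^*$ for some $t^*\in\mathbb T$ with $\|t^*\|\le C$. For each $\varepsilon>0$ there is $r_0=r_0(\varepsilon,\kappa,\Delta_0)$ such that, for all $r\ge r_0$,*
$$\|t^*-t^*_{N_r}\|\le\varepsilon,\qquad\|\psi^*-E[\psi^*\mid X_{N_r}]\|\le\varepsilon.$$

The radius does not depend on $d$, $s$ or $M$. This is why a likelihood on few coordinates can recover the full information. The next theorem is our main result.

**Theorem 1.** *Suppose Assumptions 1–3 hold.*

*(i) For every $M$, we have $\sqrt n(\hat\theta-\theta)/\hat V^{1/2}\to_dN(0,1)$ and $V^*-o_P(1)\le\hat V\le V_0+o_P(1)$.*

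*(ii) For each $\varepsilon>0$ there is $\eta=\eta(\varepsilon,\kappa,\Delta_0)>0$ such that $M\le n^\eta$ implies $\hat V\le V^*+\varepsilon+o_P(1)$.*

*(iii) If $M=n^{o(1)}$, then*
$$\hat\theta-\theta=\mathbb P_n\psi^*+o_P(n^{-1/2}),\qquad\hat V=V^*+o_P(1).$$

By (i), $\hat\theta\pm z_{\alpha/2}(\hat V/n)^{1/2}$ is an asymptotically valid confidence interval. Part (iii) covers bounded $M$ over the whole range $s\log d=o(\sqrt n)$. Since $M\le1+\kappa\sqrt s$, it also covers every graph of degree $n^{o(1)}$ that satisfies the assumptions. The procedure uses neither $s$ nor $M$.

The bound $V^*$ was defined without sparsity, so one might hope to beat it by exploiting sparsity. The following result shows that it is already forced by alternatives that change the graph only inside $N_r$.

**Theorem 2.** *Let $P_n$ satisfy Assumptions 1–3 with $\theta=0$ and $M=n^{o(1)}$. Fix $h,\varepsilon>0$ and $\alpha\in(0,1)$. There are a fixed $r$ and laws $Q_n$ in the model, with $\sqrt n\,\theta(Q_n)\to h$ and latent graphs that agree with those of $P_n$ outside $N_r\times N_r$, such that:*

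*(i) every test of asymptotic level $\alpha$ under $P_n$ has power at most $\Phi(h/\sqrt{V^*}-z_\alpha)+\varepsilon+o(1)$ under $Q_n$;*

*(ii) the test $T>z_\alpha$ has power $\Phi(h/\sqrt{V^*}-z_\alpha)+o(1)$, whereas the test $\sqrt n\,\hat\theta_0/V_0^{1/2}>z_\alpha$ has power $\Phi(h/\sqrt{V_0}-z_\alpha)+o(1)$.*

For bounded $M$, these alternatives add only a bounded number of edges.

## 5 An example

Let $X_1,X_2$ be binary with cutoff zero, and let $X_3$ be continuous. Let $\Sigma_{23}=\rho$ be the only nonzero correlation, in any dimension $d\ge3$. Take $(a,b)=(1,2)$, and write $\epsilon_j=\operatorname{sign}Z_j$. Differentiating the formulas for $\tau$ at zero correlation gives
$$\psi_{12}=\tfrac\pi2\epsilon_1\epsilon_2,\qquad\psi_{13}=\tfrac\pi{\sqrt2}\epsilon_1\{2\Phi(Z_3)-1\},\qquad\psi_0=-\frac{\psi_{12}-\rho\psi_{13}}{1-\rho^2}.$$
Replacing $\psi_{13}$ by $\frac\pi2\epsilon_1\epsilon_3$ gives another gradient, by Lemma 1(b) below with $X_3$ dichotomized. So (2) and the arcsine formula yield
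$$\frac{V_0}{V^*}\ \ge\ \frac{1+\frac23\rho^2-\frac{4\sqrt2}\pi\rho\arcsin(\rho/\sqrt2)}{1+\rho^2-\frac4\pi\rho\arcsin\rho}.$$
As $\rho\to1$, the numerator tends to $5/3-\sqrt2>0$ and the denominator tends to zero. For a suitable fixed $\rho$, the gain from Theorem 1(iii) therefore exceeds any prescribed factor.

## 6 Conclusion

Efficient edge inference is possible in the latent mixed Gaussian copula model with $d\gg n$, without evaluating the $d$-dimensional likelihood. Two limitations remain. When $M$ grows as a fixed power of $n$, we prove parts (i) and (ii) of Theorem 1 but not exact efficiency. Also, the results are asymptotic: the exponent $1/40$ was chosen to keep the proofs short and is not a practical tuning rule.

## References

Amit, Y. (1996). Convergence properties of the Gibbs sampler for perturbations of Gaussians. *Ann. Statist.* 24.

Arcones, M. and Giné, E. (1993). Limit theorems for U-processes. *Ann. Probab.* 21.

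Barber, R. F. and Kolar, M. (2018). ROCKET: Robust confidence intervals via Kendall's tau for transelliptical graphical models. *Ann. Statist.* 46.

Brascamp, H. and Lieb, E. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.

Cai, T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *JASA* 106.

Demko, S., Moss, W. and Smith, P. (1984). Decay rates for inverses of band matrices. *Math. Comp.* 43.

Fan, J., Liu, H., Ning, Y. and Zou, H. (2017). High dimensional semiparametric latent graphical model for mixed data. *JRSS B* 79.

Feng, H. and Ning, Y. (2019). High-dimensional mixed graphical model with ordinal data: Parameter estimation and statistical inference. *AISTATS*, PMLR 89.

Ferone, V., Nitsch, C. and Trombetti, C. (2012). A remark on optimal weighted Poincaré inequalities for convex domains. arXiv:1207.0680.

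Göbler, K., Drton, M., Mukherjee, S. and Miloschewski, A. (2024). High-dimensional undirected graphical models for arbitrary mixed data. *Electron. J. Stat.* 18.

Gottwald, G., Liu, S., Marzouk, Y., Reich, S. and Tong, X. (2025). Localized diffusion models. arXiv:2505.04417.

Helffer, B. and Sjöstrand, J. (1994). On the correlation for Kac-like models in the convex case. *J. Stat. Phys.* 74.

Hothorn, T. (2024). On nonparanormal likelihoods. arXiv:2408.17346.

Klaassen, C. and Wellner, J. (1997). Efficient estimation in the bivariate normal copula model. *Bernoulli* 3.

Lee, S. and Gu, Y. (2026). Beyond local independence: High-dimensional latent class graphical models with shared block structure. arXiv:2606.29631.

Menz, G. (2014). A Brascamp–Lieb type covariance estimate. *Electron. J. Probab.* 19.

Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.* 43.

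Segers, J., van den Akker, R. and Werker, B. (2014). Semiparametric Gaussian copula models: Geometry and efficient rank-based estimation. *Ann. Statist.* 42.

van der Vaart, A. (1998). *Asymptotic Statistics*. Cambridge University Press.

Zhao, T. (2026). Restricted eigenvalues and max-norm bounds for normal-score correlation matrices. arXiv:2612.30003.

# Supplementary material

Besides textbook inequalities and limit theorems, we use four published facts.

- **(F1)** A Gaussian law with precision matrix $\succeq I/\kappa$, restricted to a convex set, satisfies $\operatorname{Var}F\le\kappa E|\nabla F|^2$ (Brascamp and Lieb, 1976).
- **(F2)** A log-concave density on a convex set of diameter $D$ satisfies $\operatorname{Var}F\le(D/\pi)^2E|\nabla F|^2$ (Ferone et al., 2012).
- **(F3)** Let $\mu\propto e^{-U}$, with $U$ smooth, strongly convex and of bounded Hessian. Its covariance matrix has entries $\langle e_j,(\mathcal L+\nabla^2U)^{-1}e_l\rangle_{L^2(\mu)}$. Here $\mathcal L=-\sum_i\partial_i^2+\nabla U\cdot\nabla\succeq0$ acts componentwise (Helffer and Sjöstrand, 1994).
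- **(F4)** A degenerate second-order U-statistic $U_n$ with kernel bounded by one satisfies $P(n|U_n|>x)\le Ce^{-cx}$ (Arcones and Giné, 1993).

## A Scores and variance bounds

The function $\zeta_j$ solves $z\zeta_j-\zeta_j'=\ell_j$. Hermite expansion, Cauchy–Schwarz and the Mills ratio bound give
$$\|\zeta_j\|^2+\|\zeta_j'\|^2=\|\ell_j\|^2,\quad\|Z_j\zeta_j\|\le2\|\ell_j\|,\quad|\zeta_j|\le\|\ell_j\|/\varphi,\quad|\zeta_j|,|\zeta_j'|\le2\sup|\ell_j|.\tag{3}$$
Assumption 1 gives $|\Sigma_{jk}|\le1-1/\kappa$. The three formulas for $\tau$ are smooth, with positive derivative in $\rho$. By compactness, $G$ has uniformly bounded first and second derivatives on a ball of fixed radius around $w$. In particular $|\psi_{jk}|\le C$.

Let $g_t^J$ be the score formed from $Z_J$, $\Sigma_{JJ}$ and $t_J$.

**Lemma 1.** *For all directions $t$, sets $J$ and matrices $D$:*

*(a) $\|\sum_j\ell_j\|^2\le\kappa^2\sum_j\|\ell_j\|^2$.*

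*(b) $\|g_t\|\le C\|t\|$, $E[g_t\mid Z_J]=g_t^J$ and $E[\Psi g_t]=A$.*

*(c) $\|\langle D,\Psi\rangle\|\le C\|D\|_F$.*

*(d) If $t\in\mathbb T$, then $\|\mathsf Bt\|\ge c\|t\|$. For this, one bounded cutoff per ordinal variable suffices.*

*Proof.* We first recall the spectral gap of the Gaussian Gibbs sampler (see Amit, 1996):
$$\operatorname{Var}F\le\kappa^2\sum_jE\operatorname{Var}(F\mid Z_{-j}).\tag{4}$$
On the $k$th Wiener chaos of $\Omega^{1/2}Z$, conditioning on $Z_{-j}$ acts as $(I-P_j)^{\otimes k}$, where $P_j$ projects on $\Omega^{1/2}e_j$. Now $I-(I-P_j)^{\otimes k}\succeq P_j\otimes I^{\otimes(k-1)}$ and $\sum_jP_j\succeq\kappa^{-2}I$. This proves (4), and (a) follows.

(b) The quadratic part of $g_t$ has variance at most $C\|A\|_F^2$. By Gaussian integration by parts, the other part has second moment $E\zeta^T\Omega\zeta+\sum_j\|\zeta_j'\|^2$. So (3) gives the bound.

By continuity, it suffices to prove the two identities for bounded $\ell_j$. The first holds because the $J$-marginal of (1) has the same form. For the second, let $w(x)$ be the value of $w$ under (1). Then $G(w(x))=(\Sigma_x)_{jk}$ and $w'(0)=E[\xi g_t]$. Differentiate at zero.

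(c) We may take $D$ symmetric. Put $F_j=\sum_{k\ne j}D_{jk}\psi_{jk}$. By (4), $\|\langle D,\Psi\rangle\|^2\le C\sum_j\|F_j\|^2$. Applying (4) conditionally on $Z_j$ gives $E\operatorname{Var}(F_j\mid Z_j)\le C\sum_kD_{jk}^2$.

For the conditional mean, take the direction whose only nonzero component is $\ell_j=E[\psi_{jk}\mid Z_j]$. Part (b), with $J=\{j,k\}$ and $\rho=\Sigma_{jk}$, gives
$$0=\|\ell_j\|^2+\frac\rho{1-\rho^2}E[\psi_{jk}\zeta_j(Z_j)(\rho Z_j-Z_k)].$$
Since $\rho Z_j-Z_k$ is independent of $Z_j$, we get $\|\ell_j\|\le C|\Sigma_{jk}|$. As $\sum_k\Sigma_{jk}^2\le\kappa^2$, Cauchy–Schwarz gives $\|E[F_j\mid Z_j]\|^2\le C\sum_kD_{jk}^2$.

(d) By (b), $E[g_t\mid Z_j]=\ell_j$ and
$$\|t\|^2=E\Big[\Big(\langle A,\Psi\rangle+\sum_j\ell_j\Big)\mathsf Bt\Big]\le C\|t\|\,\|\mathsf Bt\|,$$
where we used (a) and (c). The argument also works if $\Psi$ is built from just one view per variable. ∎

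## B Proof of Proposition 1

Let $H=I+(|\Omega_{jk}|)_{j,k}$. Its row sums are at most $M$, and its powers increase entrywise. Suppose $r'\ge r+k$. Any walk of $k$ steps from $j\in N_r$ to $l\notin N_{r'}$ uses an entry of $H$ that is at most $M^{-r'}$. Summing over the position of that step gives $(H^k)_{jl}\le kM^{k-1-r'}$. The rows of $H^k$ sum to at most $M^k$, so
$$\|(H^k)_{N_r,N_{r'}^c}\|_F^2\le2kM^{r(r+1)+2k-r'}.\tag{5}$$
For fixed $r$ and $k$, this tends to zero as $r'\to\infty$, uniformly in $M\ge2$. Likewise,
$$|u_{N_r^c}|^2+|v_{N_r^c}|^2\le2M^{1-r}\le2^{2-r}.\tag{6}$$

**Lemma 2.** *Let $\Gamma$ be the covariance matrix of a Gaussian law with precision matrix $\Omega_{KK}$ and any mean, restricted to a product of nondegenerate intervals. For each $k\ge1$ we can write $\Gamma=\Gamma'+\Gamma''$, with $|\Gamma'_{jl}|\le k(H^k)_{jl}$ and $\|\Gamma''\|_{\rm op}\le\kappa(1-\kappa^{-2})^k$.*

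*Proof.* First replace the restriction by a factor $\exp\{-\sum_jU_j(z_j)\}$, where the $U_j$ are smooth and convex with bounded second derivatives. Put $B=I-\Omega_{KK}/\kappa$, so that $\|B\|_{\rm op}\le1-\kappa^{-2}$. Let $\mathcal R$ be the diagonal operator with entries $\mathcal R_j=\kappa(\kappa+\mathcal L+U_j'')^{-1}$. Each $\mathcal R_j$ is a contraction, and
$$(\mathcal L+\nabla^2U)^{-1}=\kappa^{-1}\sum_{i\ge0}\mathcal R(B\mathcal R)^i.$$
Insert this in (F3). The terms with $i\ge k$ define $\Gamma''$ and satisfy the stated bound. For $i<k$, expand the $(j,l)$ entry over walks. Since $|B|\le H_{KK}$ entrywise, that entry is at most $(H^i)_{jl}\le(H^k)_{jl}$ in absolute value.

Finally, take $U_j$ to vanish exactly on the closure of the $j$th interval, and multiply it by a constant tending to infinity. The covariance matrices converge. The set of matrices with the stated decomposition is closed. ∎

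**Lemma 3.** *For all $r$ and $\varepsilon>0$ there is $r'=r'(r,\varepsilon,\kappa)$ such that every $F\in L^2(Z_{N_r})$ satisfies*
$$\|E[F\mid X]-E[F\mid X_{N_{r'}}]\|\le\varepsilon\|F\|.$$

*Proof.* We may assume that $F$ is bounded. Let $J$ and $K$ be the ordinal coordinates of $N_r$ and of $N_{r'}\setminus N_r$, and let $O=N_{r'}^c$. Work conditionally on $X_{N_{r'}}$. Then $(Z_J,Z_K,Z_O)$ is Gaussian restricted to a box, its precision matrix is a principal submatrix of $\Omega$, and $F$ depends only on $Z_J$.

Put $\bar F(z_O)=E[F\mid Z_O=z_O]$. For a unit vector $e$, differentiation gives
$$e^T\nabla\bar F=-\operatorname{Cov}\{F,f(Z_J)\mid z_O\},\qquad f(z_J)=e^T\{\Omega_{OJ}z_J+\Omega_{OK}E[Z_K\mid z_J,z_O]\}.$$
Moreover $\nabla f=(\Omega_{JO}-\Omega_{JK}\Gamma\Omega_{KO})e$, where $\Gamma=\operatorname{Cov}(Z_K\mid z_J,z_O)$. By Lemma 2,
$$|\nabla f|\le\delta:=(k+1)\|(H^{k+2})_{N_r,O}\|_F+\kappa^3(1-\kappa^{-2})^k.$$
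Thus (F1) gives $|\nabla\bar F|^2\le\kappa\delta^2E[F^2\mid z_O]$. A second use of (F1) gives $\operatorname{Var}\bar F\le\kappa^2\delta^2EF^2$. Averaging over $X_{N_{r'}}$, we obtain
$$\|E[F\mid X_{N_{r'}},Z_O]-E[F\mid X_{N_{r'}}]\|\le\kappa\delta\|F\|.$$
Since $X$ is a function of $(X_{N_{r'}},Z_O)$, the left side dominates the quantity in the lemma. Choose $k$, and then $r'$ by (5), so that $\kappa\delta\le\varepsilon$. ∎

*Proof of Proposition 1.* Write $\dot\theta(t)=\langle t_0,t\rangle$. The only nonzero component of $t_0$ is the off-diagonal part of $-(uv^T+vu^T)/2$. Its $(a,b)$ entry has absolute value $(\Omega_{aa}\Omega_{bb}+\theta^2)/2\ge1/2$, so $\|t_0\|\asymp1$.

By Lemma 1, the spectrum of $\mathsf B^*\mathsf B$ lies in $[c,C]$. Hence $t^*=(\mathsf B^*\mathsf B)^{-1}t_0$ has bounded norm, $\psi^*=\mathsf Bt^*$, and $V^*=\langle t_0,t^*\rangle\asymp1$. Lemma 1 also shows that $\psi_0$ is a gradient and that $V_0\le C$.

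Now let $t=t_{N_r}$. In $g_t$, replace $(\Omega Z)_{N_r}$ by $\Omega_{N_r,N_{r'}}Z_{N_{r'}}$. The result is a function of $Z_{N_{r'}}$. By (3), its $L^2$ distance from $g_t$ is at most $C\|t\|\,\|\Omega_{N_r,N_{r'}^c}\|_F$. So (5) and Lemma 3 give $r''=r''(r,\varepsilon,\kappa)$ and a function $f$ of $X_{N_{r''}}$ with
$$\|\mathsf Bt-f\|\le\varepsilon\|t\|.\tag{7}$$
The direction $\mathsf B^*f$ is supported on $N_{r''}$, because by Lemma 1(b) the inner product $\langle\mathsf B^*f,t'\rangle=E[fg_{t'}]$ depends only on $t'_{N_{r''}}$. Thus $\mathsf B^*\mathsf Bt$ is within $C\varepsilon\|t\|$ of a direction supported on $N_{r''}$.

By (6), $t_0$ is close to its restriction to $N_r$. Induction then shows that each fixed power $(\mathsf B^*\mathsf B)^it_0$ is within any given tolerance of a direction supported on some $N_r$. This $r$ depends only on $i$, the tolerance, $\kappa$ and $\Delta_0$. Approximating $1/x$ uniformly on $[c,C]$ by a polynomial proves the claim for $t^*$. Applying (7) once more proves it for $\psi^*$. ∎

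## C The rank-based estimator

Since $s\le d$, Assumption 3 implies $s\Lambda=o(\sqrt n)$: treat the cases $d\ge n^{1/4}$ and $d<n^{1/4}$ separately.

**Lemma 4.** *With probability tending to one, for all $k$,*
$$|\hat\beta_k-\Omega e_k|\le C\sqrt s\,\lambda,\qquad|\hat\beta_k-\Omega e_k|_1\le Cs\lambda,\qquad|\tilde\beta_k-\Omega e_k|\le n^{-1/5}.$$
*Moreover, $\hat\theta_0-\theta=\mathbb P_n\psi_0+o_P(n^{-1/2})$ and $\mathbb P_n(\hat\psi_0-\psi_0)^2=o_P(1)$.*

*Proof.* Use Hoeffding's decomposition and inequality, (F4), and a Taylor expansion of $G$. A union bound over views and observations gives, with probability tending to one,
$$\|\hat R-\Sigma-\mathbb P_n\Psi\|_{\max}\le C\Lambda/n,\qquad\|\hat R-\Sigma\|_{\max}+\max_{i\le n}\|(\hat\Psi-\Psi)(X_i)\|_{\max}\le C\sqrt{\Lambda/n}.\tag{8}$$
Each entry of $\Psi\Omega$ is bounded by $C\sqrt s$, and has bounded variance by Lemma 1(c). Bernstein's inequality and (8) give $\|\hat R\Omega-I\|_{\max}\le\lambda$.

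So the true columns are feasible. For $\delta=\hat\beta_k-\Omega e_k$, this gives $|\delta|_1\le2\sqrt s|\delta|$ and
$$\kappa^{-1}|\delta|^2\le2\lambda|\delta|_1+C\lambda|\delta|_1^2.$$
Since $s\lambda\to0$, the first two bounds follow. The argument also applies to the pilot, because $s\sqrt{\Lambda/n_0}\le s\Lambda/\sqrt n\to0$. This gives the third bound.

With $\delta=\hat u-u$ and $\delta'=\hat v-v$,
$$\hat\theta_0-\theta=-u^T(\hat R-\Sigma)v+\delta^T(e_b-\hat Rv)+\delta'^T(e_a-\hat Ru)-\delta^T\hat R\delta'.$$
By (8) and the bounds above, this equals $\mathbb P_n\psi_0+O_P(s\Lambda/n)$.

For the last claim, replacing $\hat\Psi$ by $\Psi$ in $\hat\psi_0$ costs $O_P(s\lambda)$ at every observation. Also $|\delta^T\Psi\delta'|\le Cs^2\lambda^2$. By Lemma 1(c) and Hoeffding's inequality, $\max_j\mathbb P_n(\Psi v)_j^2\le C+O_P(s\lambda)$. Hence $\mathbb P_n(\delta^T\Psi v)^2=O_P(|\delta|_1^2)=o_P(1)$. The term $u^T\Psi\delta'$ is treated in the same way. ∎

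## D The binned likelihood

Call the pilot *good* if the third bound of Lemma 4 holds and its marginal empirical distribution functions are all within $1/(4m)$ of the truth. By the Dvoretzky–Kiefer–Wolfowitz inequality, this has probability tending to one. We condition on a good pilot from now on. All bounds are uniform over good pilots. For large $n$ the following hold.

- **(P1)** $|S|\le m$. Indeed, the $r$th graph has out-degree at most $4\kappa^2m^{1/(2r)}$, so it contributes at most $2(5\kappa^2)^r\sqrt m=n^{o(1)}\sqrt m$ nodes.
- **(P2)** For fixed $r$, if $M^{-r}\ge2m^{-1/(4r)}$, then $N_r\subseteq S$.
- **(P3)** Each bin has probability at least $1/(2m)$, and at most $3/m$ of this lies off its closing value. So the latent bin boundaries $\Delta$ are at least $1/m$ apart, with $|\Delta|\le\sqrt{2\log m}$ and $\varphi(\Delta)\ge c/m$.
- **(P4)** Each $Y_j$ has a boundary with $|\Delta|\le C$, because no bin has probability above $\Phi(\Delta_0)+3/m$.

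Let $\mathbb T_Y\subseteq\mathbb T$ consist of the directions supported on $S$ in which each $\ell_j$ is a function of $Y_j$. By (P4) and Lemma 1(d),
$$\|E[g_t\mid Y]\|\ge c\|t\|\qquad(t\in\mathbb T_Y).\tag{9}$$
For any direction, $E[g_t\mid Y]=\dot\vartheta(t)^T\dot l_\vartheta$, where $\dot\vartheta(t)$ lists $A_{SS}$ and the values $-\zeta_j(\Delta)$ at the boundaries. On $\mathbb T_Y$, the map $t\mapsto\dot\vartheta(t)$ is a bijection onto the space of parameter increments. By (3) and (P3), $|\dot\vartheta(t)|^2\le Cm^3\|t\|^2$. So the Fisher information $\mathcal I$ of $Y$ satisfies $\|\mathcal I^{-1}\|_{\rm op}\le Cm^3$.

Let $\Psi^Y$ be the correlation part of $\mathcal I^{-1}\dot l_\vartheta$, arranged as a symmetric matrix with zero diagonal. Padding with zeros outside $S$, put
$$\psi_S=-u_S^T\Psi^Yv_S,\qquad\psi_1=\psi_S-\langle uv^T-u_Sv_S^T,\Psi\rangle.$$
Since $E[\Psi^Yg_t]=A_{SS}$, the function $\psi_1$ is a gradient. By the bijection, $\psi_S=E[g_{\bar t}\mid Y]$ for some $\bar t\in\mathbb T_Y$. By (9),
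$$\|\bar t\|\le C\|\psi_S\|,\qquad\|\psi_S\|^2=E[\psi_Sg_{\bar t}]=\dot\theta(\bar t).\tag{10}$$
As $|\dot\theta(\bar t)|\le C\|\bar t\|$, the norms of $\psi_S$, $\bar t$ and $\psi_1$ are all bounded.

**Lemma 5.** *We have $\hat\theta_1-\theta=\mathbb P_n\psi_1+o_P(n^{-1/2})$ and $\mathbb P_n(\hat\psi_1-\psi_1)^2=o_P(1)$. For large $n$, $\sup|\psi_S|\le m^4$.*

*Proof.* Here $\tilde O$ hides powers of $\log n$. Consider parameters within $m^{-2}$ of $\vartheta$. In the integral that defines a cell probability, map each bounded side affinely to $(0,1)$, and translate each half-line so that it ends at zero. The domain is then fixed.

By (P3), the partial derivatives of order $k\le3$ of the log-integrand in the parameters are at most $C(m^k+|z|^2)$. Every cell contains a point of norm $O(\sqrt{m\log m})$, so the mode of the restricted Gaussian has norm of that order. Strong log-concavity bounds each fixed $L^q$ norm of the distance to the mode by $O(\sqrt m)$. So the partial derivatives of $l$ of order $k$ are $\tilde O(m^k)$, uniformly over cells. There are at most $2m^2$ parameters, so the $k$th derivative tensor has Euclidean norm $\tilde O(m^{2k})$. In particular, $|\psi_S|\le|\dot\vartheta(\bar t)|\,|\dot l_\vartheta|=\tilde O(m^{7/2})$.

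By (8) applied to $X_S$, and by (P3), $|\tilde\vartheta-\vartheta|=\tilde O_P(m^2/\sqrt n)$. Let $\bar{\mathcal I}$ be the average of $-\mathbb P_n\ddot l$ over the segment from $\vartheta$ to $\tilde\vartheta$. The derivative bounds and Chebyshev's inequality show that $\hat{\mathcal I}$ and $\bar{\mathcal I}$ are both within $\tilde O_P(m^8/\sqrt n)$ of $\mathcal I$ in operator norm. Hence $\|\hat{\mathcal I}^{-1}-\mathcal I^{-1}\|_{\rm op}=\tilde O_P(m^{14}/\sqrt n)$, and
$$\check\vartheta-\vartheta=\hat{\mathcal I}^{-1}\{\mathbb P_n\dot l_\vartheta+(\hat{\mathcal I}-\bar{\mathcal I})(\tilde\vartheta-\vartheta)\}=\mathcal I^{-1}\mathbb P_n\dot l_\vartheta+\tilde O_P(m^{16}/n).$$
Similarly, $\sup|\hat{\mathcal I}^{-1}\dot l_{\tilde\vartheta}-\mathcal I^{-1}\dot l_\vartheta|=\tilde O_P(m^{16}/\sqrt n)$. These errors are negligible because $m^{16}\asymp n^{2/5}$.

Finally, $\hat\theta_1-\hat\theta_0=-\hat u^T(\check R-\hat R)\hat v$ and $\hat\psi_1-\hat\psi_0=-\hat u^T(\check\Psi-\hat\Psi)\hat v$. The two matrix differences have Frobenius norms $\tilde O_P(m^5/\sqrt n)$ and $\tilde O_P(m^5)$. Since $|\hat u-u|+|\hat v-v|=o_P(n^{-1/4})$, we may replace $\hat u,\hat v$ by $u,v$ in both. Now (8) and Lemma 4 finish the proof. ∎

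The next lemma shows that binning loses little information.

**Lemma 6.** *For $J\subseteq S$, $t\in\mathbb T_Y$ and $R\ge1$, there is a constant $C_R$, depending only on $R$ and $\kappa$, such that*
$$\|E[g_t\mid X_J]-E[g_t\mid Y_J]\|\le\{C/R+C_R|J|^{3/2}m^{-1/16}\}\|t\|.$$

*Proof.* Let $\|t\|=1$. We bound the distance from $E[g_t^J\mid X_J]$ to the functions of $Y_J$. With $W=(\Sigma_{JJ}^{-1}-I)Z_J$ and $q$ the quadratic part,
$$g_t^J=\sum_{j\in J}\ell_j+q+\sum_{j\in J}\zeta_j(Z_j)W_j.$$
The first sum is already a function of $Y_J$.

*Step 1: truncation.* We have $\operatorname{Cov}(W_j,Z_k)=1(j=k)-\Sigma_{jk}$. Integrating by parts twice gives, for Sobolev functions $f_j(Z_j)$,
$$\Big\|\sum_jf_jW_j\Big\|^2=E[f^T\operatorname{Cov}(W)f]+\sum_{j\ne k}\Sigma_{jk}^2E[f_j'f_k']\le C\sum_j\|f_j\|^2.$$
For the inequality, Mehler's formula gives $|E f_j'f_k'|\le\sup_{i\ge1}i|\Sigma_{jk}|^{i-1}\|f_j\|\|f_k\|\le C\|f_j\|\|f_k\|$, and $\sum_k\Sigma_{jk}^2\le\kappa^2$.

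Let $\chi$ equal one on $[-R,R]$, vanish outside $[-R-1,R+1]$, and be linear in between. By (3), $\|(1-\chi)\zeta_j\|\le2\|\ell_j\|/R$. So, at a cost of $C/R$, it suffices to treat $F=q+\sum_j(\chi\zeta_j)(Z_j)W_j$. Again by (3), $\|F\|_4+\|\nabla F\|\le C_R|J|$.

*Step 2: cores.* Call a bin *heavy* if its probability is at least $m^{-1/2}$. Call it *thin* if it is not heavy and its latent length is at most $m^{-1/4}$. The *core* of a heavy bin is the latent interval of its closing value. A thin bin is its own core. Other bins have empty cores.

By (P3), the heavy bins of one variable have total mass at most $3m^{-1/2}$ outside their cores. A bin that is neither heavy nor thin meets $\{\varphi<m^{-1/4}\}$, so such bins have total mass $O(m^{-1/4})$. Let $\mathcal E$ be the event that every $Z_j$, $j\in J$, lies in a core. It is determined by $X_J$, and $P(\mathcal E^c)\le C|J|m^{-1/4}$.

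*Step 3: variation within cores.* Condition on $\{Y_J=y\}\cap\mathcal E$, which is a box. Let $f(y)$ be the conditional mean of $F$, and set $f(y)=0$ if the box is empty. Let $K$ be the thin coordinates and $K'=J\setminus K$. On the box, $X_J$ is a function of $Z_K$. The function $\bar F(z_K)=E[F\mid z_K]$ has gradient
$$E[\nabla_KF\mid z_K]-\operatorname{Cov}\{F,(\Sigma_{JJ}^{-1})_{KK'}Z_{K'}\mid z_K\}.$$
By (F1), $|\nabla\bar F|^2\le CE[|\nabla F|^2\mid z_K]$. The law of $Z_K$ is log-concave on a box of diameter at most $|J|^{1/2}m^{-1/4}$. Apply (F2) and average over $y$ to get
$$\|\{E[F\mid X_J]-f(Y_J)\}1_{\mathcal E}\|\le C|J|^{1/2}m^{-1/4}\|\nabla F\|.$$

Now clip both $E[F\mid X_J]$ and $f$ at $\pm B$, where $B=m^{1/16}\|F\|_4$. This does not increase the last norm. It changes $E[F\mid X_J]$ by at most $\|F\|_4^2/B$ in $L^2$. On $\mathcal E^c$, the difference of the clipped functions has norm at most $2BP(\mathcal E^c)^{1/2}$. The three errors sum to at most $C_R|J|^{3/2}m^{-1/16}$. ∎

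## E Proof of Theorem 1

(i) Put $\psi_\gamma=(1-\gamma)\psi_0+\gamma\psi_1$ and $V(\gamma)=\|\psi_\gamma\|^2$. Let $\gamma^*$ minimize $V$ on $[0,1]$. Each $\psi_\gamma$ is a gradient, so
$$c\le V^*\le V(\gamma^*)\le V_0.$$
The functions $\psi_\gamma$ have bounded variance, and $\sup|\psi_\gamma|\le Cs+m^4=o(\sqrt n)$. So Chebyshev's inequality and Lemmas 4 and 5 show that the empirical criterion is within $o_P(1)$ of $V(\gamma)$, uniformly in $\gamma$. Hence $\hat V=V(\gamma^*)+o_P(1)$. Since $V$ is quadratic,
$$(\hat\gamma-\gamma^*)^2\|\psi_1-\psi_0\|^2\le V(\hat\gamma)-V(\gamma^*)=o_P(1).$$
It follows that $(\hat\gamma-\gamma^*)\mathbb P_n(\psi_1-\psi_0)=o_P(n^{-1/2})$, and so
$$\hat\theta-\theta=\mathbb P_n\psi_{\gamma^*}+o_P(n^{-1/2}).\tag{11}$$
Lindeberg's condition holds because $\sup|\psi_{\gamma^*}|=o(\sqrt n)$. This proves (i) along any sequence of good pilots, and hence unconditionally.

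(ii) Fix $\varepsilon\in(0,1)$. Choose $r$ so large that Proposition 1 applies and the right side of (6) is at most $\varepsilon^2$. Write $N=N_r$. If $M\le n^\eta$ with $\eta$ small enough in terms of $r$, then (P2) gives $N\subseteq S$, and $|N|^{3/2}m^{-1/16}\to0$.

Use in turn (10), Proposition 1, and Lemma 6 with $R=1/\varepsilon$. For large $n$,
$$\begin{aligned}\|\psi_S\|^2=E[\psi^*g_{\bar t}]&\le\sqrt{V^*}\,\|E[g_{\bar t}\mid X_N]\|+C\varepsilon\|\bar t\|\\&\le\sqrt{V^*}\,\|E[g_{\bar t}\mid Y_N]\|+C\varepsilon\|\bar t\|\\&\le(\sqrt{V^*}+C\varepsilon)\|\psi_S\|.\end{aligned}$$
The last step uses $E[g_{\bar t}\mid Y_N]=E[\psi_S\mid Y_N]$ and (10). By (6) and Lemma 1(c), $\|\psi_1-\psi_S\|\le C\varepsilon$. Therefore
$$V(\gamma^*)\le\|\psi_1\|^2\le V^*+C\varepsilon.$$
Rescaling $\varepsilon$ proves (ii).

(iii) If $M=n^{o(1)}$, these bounds hold for every $\varepsilon$. By (2), $\|\psi_{\gamma^*}-\psi^*\|\to0$, and (11) gives the claim. The same bounds show that
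$$\|\psi_S-\psi^*\|\to0.\tag{12}$$
∎

## F Proof of Theorem 2

We build a path that is nearly least favorable and changes the graph only locally. Let $\delta>0$ be small, and write $t^*=(A^*,\ell^*)$.

*Correlations.* By Proposition 1 and (5), there is $r$ such that $\|t^*-t^*_{N_r}\|\le\delta$ and $\|D-\Omega A^*\Omega\|_F\le\delta$, where $D$ is the restriction of $\Omega A^*\Omega$ to $N_r\times N_r$. Let $\Sigma_x$ be the correlation matrix of $(\Omega-xD)^{-1}$. Diagonal rescaling preserves zeros, so the graph changes only inside $N_r$.

Near $x=0$, the first two derivatives of $\Sigma_x$ are bounded in Frobenius norm. We have $\|\Sigma D\Sigma-A^*\|_F\le C\delta$, and $A^*$ has zero diagonal. So the derivative $A$ of $\Sigma_x$ at zero satisfies $\|A-A^*\|_F\le C\delta$.

*Margins.* Fix one good pilot outcome for each $n$, so that $\psi_S$ is a nonrandom function. Put $\ell_j=E[\psi_S\mid X_j]$ for $j\in N_r$, and $\ell_j=0$ otherwise. Then $\sup|\ell_j|\le m^4$. By Lemma 1(b), $\ell_j^*=E[\psi^*\mid X_j]$. The dual form of Lemma 1(a), together with (12), gives
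$$\sum_{j\in N_r}\|\ell_j-\ell_j^*\|^2\le\kappa^2\|\psi_S-\psi^*\|^2\to0.$$
Thus $t=(A,\ell)$ is within $C\delta$ of $t^*$. Both $\dot\theta(t)$ and $\|\mathsf Bt\|^2$ therefore equal $V^*+O(\delta)$.

*Likelihood ratio.* Let $Q_n$ be the law of $X$ under (1) at $x_n=h/\{\sqrt n\,\dot\theta(t)\}$. This is well defined by (3), since $x_nm^4\to0$. Also $\sqrt n\,\theta(Q_n)\to h$.

Let $0\le x\le x_n$. Under $p_x$, the vector $Z-x\zeta(Z)$ is $N(0,\Sigma_x)$. In the derivatives of $\log p_x$, the terms free of $\zeta$ are bounded constants and centered quadratic forms with bounded Frobenius norm. At most $m$ of the $\zeta_j$ are nonzero, and $|\zeta_j|,|\zeta_j'|\le2m^4$. Hence
$$E_x\{(\partial_x\log p_x)^4+(\partial_x^2\log p_x)^2\}\le Cm^{20}=O(\sqrt n).$$
Let $\bar p_x$ be the density of $X$ relative to $P_n$. Then $\partial_x^k\bar p_x/\bar p_x=E_x[\partial_x^kp_x/p_x\mid X]$ for $k=1,2$. Jensen's inequality gives $\|\partial_x^2\sqrt{\bar p_x}\|\le Cm^{10}$. Consequently,
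$$\big\|\sqrt{\bar p_{x_n}}-1-\tfrac12x_n\mathsf Bt\big\|=O(m^{10}/n)=o(n^{-1/2}),\qquad E(\mathsf Bt)^4=o(n).$$
These are the quadratic mean expansion and the Lyapunov condition needed in the usual proof of local asymptotic normality (van der Vaart, 1998, Theorem 7.2). The log-likelihood ratio of the sample is therefore
$$nx_n\mathbb P_n\mathsf Bt-\tfrac12nx_n^2\|\mathsf Bt\|^2+o_P(1),$$
and its first term is asymptotically normal. The pilot contributes $o_P(1)$, since $n_0=o(n)$.

By the Neyman–Pearson lemma, any test of asymptotic level $\alpha$ has power at most
$$\Phi\{h\|\mathsf Bt\|/\dot\theta(t)-z_\alpha\}+o(1)\le\Phi(h/\sqrt{V^*}-z_\alpha)+Ch\delta+o(1).$$
Taking $\delta$ small proves (i).

For (ii), the gradients $\psi_0$ and $\psi^*$ both have covariance $\dot\theta(t)$ with $\mathsf Bt$. Both satisfy Lindeberg's condition: the first because $\sup|\psi_0|\le Cs$, and the second by (12). Apply Le Cam's third lemma along subsequences on which the covariances converge. Under $Q_n$, the statistics $\sqrt n\,\hat\theta$ and $\sqrt n\,\hat\theta_0$ are then asymptotically normal, with mean $h$ and variances $V^*$ and $V_0$. By contiguity, $\hat V-V^*\to0$ in $Q_n$-probability. This proves (ii). ∎
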